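# Joint Nesting without Spurious Minima for Ordered Representation Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Joint nesting trains an ordered representation by summing a base objective over all prefixes of the features. Varıcı et al. (2025) proved that its *global* minimizers are the ordered eigenfunctions of the underlying operator, provided that the eigenvalues are distinct and the base objectives have orthogonal nested minimizers. We prove that *every second-order stationary point* is a global minimizer and consists of scaled, ordered eigenfunctions. This holds for all base objectives built from a strictly convex spectral regularizer with monotone marginal costs, including contrastive, whitening, log-determinant and entropy objectives. The minimizers need not be nested, eigenvalues may repeat, and the operator need not be compact. Among convex spectral objectives, the earlier hypotheses force a special case of our condition. Among normalized separable ones, our condition is necessary. For the spectral contrastive loss, we also give dimension-free polynomial error bounds at approximate second-order stationary points.

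## 1 Introduction

Several self-supervised objectives learn the leading eigenspace of an operator determined by inputs and their contexts (HaoChen et al., 2021; Zhai et al., 2025). A representation that can be truncated to any length needs more, namely the individual eigenfunctions in order. A common way to obtain them is to add up the losses of all prefixes of the representation (Rippel et al., 2014; Ryu et al., 2024).

The joint nesting theorem of Varıcı et al. (2025, Theorem 3) explains when this works. If one orthogonal tuple minimizes all prefix losses at once, then every global minimizer of their sum must do the same. This argument leaves two questions open. It gives no information about other stationary points, although the objective is nonconvex. It also fails as soon as different prefixes prefer different feature norms. The closest landscape result that we know, due to Oftadeh et al. (2020), concerns the squared error of finite-dimensional linear autoencoders.

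We answer both questions for objectives that combine a linear alignment term with a convex function of the spectrum of the feature Gram matrix.

- **All second-order stationary points recover the ordered eigenfunctions** under a monotonicity condition on the regularizers (Theorem 2). This gives guarantees for gradient descent and for networks with a shared backbone.
- **The condition is weaker than nestedness** within this class, and it is necessary for normalized separable regularizers (Propositions 1 and 2).
- **The conclusion is robust** for the spectral contrastive loss, with a curvature tolerance that is optimal up to a constant (Theorem 3). The exact result also holds for two-encoder low-rank approximation (Theorem 4).

The earlier theorem allows arbitrary base objectives, and ours does not. Some restriction is unavoidable: the earlier hypotheses are compatible with $2^d(d!-1)$ spurious local minima (Proposition 3).

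## 2 Problem Setting

**Notation.** Let $\mathcal H$ be a real Hilbert space of dimension at least $d$, and write $|u\rangle\langle v|$ for the operator $h\mapsto\langle v,h\rangle u$. An encoder is a tuple $\Phi=(\phi_1,\dots,\phi_d)\in\mathcal H^d$. We view its prefix $\Phi_k=(\phi_1,\dots,\phi_k)$ as a map $\mathbb R^k\to\mathcal H$ and set
$$G_k=\Phi_k^*\Phi_k,\qquad K_k=\Phi_k\Phi_k^*=\sum_{i\le k}|\phi_i\rangle\langle\phi_i|,\qquad K_0=0 .$$
A point is *second-order stationary* if the gradient vanishes and the Hessian is positive semidefinite there.

### 2.1 Ordered Eigensystems

Let $T$ be bounded and self-adjoint. We assume that it has orthonormal eigenfunctions $\phi_1^*,\dots,\phi_d^*$ with eigenvalues $\lambda_1\ge\dots\ge\lambda_d$, and that the supremum $\lambda_{d+1}$ of its Rayleigh quotient on their orthogonal complement is at most $\lambda_d$. Every compact self-adjoint operator with at least $d$ positive eigenvalues qualifies.

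An **ordered eigensystem** is any orthonormal tuple $(e_1,\dots,e_d)$ with $Te_i=\lambda_ie_i$. If $\lambda_1>\dots>\lambda_{d+1}$, this means $e_i=\pm\phi_i^*$.

In self-supervised learning, $\mathcal H=L^2(P_A)$ and $\langle u,Tv\rangle=\mathbb E[u(A)v(A^+)]$ for a positive pair $(A,A^+)$. Singular functions of a compact operator $S$ are covered by taking $T=\begin{pmatrix}0&S\\S^*&0\end{pmatrix}$.

### 2.2 Joint Nesting

Given base objectives $\mathcal L_1,\dots,\mathcal L_d$ and weights $w_k>0$, define
$$F(\Phi)=\sum_{k=1}^d w_k\mathcal L_k(\Phi_k),\qquad m_i=\sum_{k\ge i}w_k .$$
Thus $m_1>\dots>m_d>m_{d+1}=0$. The result we strengthen is the following.

**Theorem 1** (Varıcı et al., 2025, Theorem 3). *Let $T$ be compact with distinct eigenvalues, and let each $\mathcal L_k$ attain its minimum. Assume:*

- *(Eigenspace extractor.) Every minimizer of $\mathcal L_k$ spans the top-$k$ eigenspace.*
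- *(Orthogonal nested minimizers.) Every minimizer of $\mathcal L_{k-1}$ extends by a nonzero function to a minimizer of $\mathcal L_k$, and any such function is orthogonal to its predecessors.*

*Then every global minimizer of $F$ has the form $(c_1\phi_1^*,\dots,c_d\phi_d^*)$.*

### 2.3 Desiderata

Local optimization methods find second-order stationary points, and they find them only approximately. We therefore add two requirements to those of Varıcı et al.

> **Desideratum:** Every second-order stationary point should yield the eigenfunctions in order.

> **Desideratum:** Small optimization errors should cause small errors in the individual eigenfunctions, uniformly in $\dim\mathcal H$.

## 3 The Landscape of Joint Nesting

### 3.1 Convex Spectral Objectives

**Definition 1** (Convex Spectral Family). The base objectives form a *convex spectral family* if
$$\mathcal L_k(\Phi_k)=\frac12\, r_k(\operatorname{spec}G_k)-\frac12\sum_{i\le k}\langle\phi_i,T\phi_i\rangle ,$$
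where $r_k$ is symmetric, $C^2$ near $\mathbb R_+^k=[0,\infty)^k$, and strictly convex on $\mathbb R_+^k$. The family is *separable* if $r_k(x)=\sum_i f_k(x_i)$.

**Definition 2** (Monotone Marginal Costs). The family is *monotone* if, for all $i\le l\le k$, $x\in\mathbb R_+^k$ and $y\in\mathbb R_+^l$,
$$x_j\ge y_j\ \text{ for all } j\le l\quad\Longrightarrow\quad \partial_i r_k(x)\ge\partial_i r_l(y). \tag{M}$$

In words, enlarging or adding features never lowers the marginal cost of a feature. For a separable family, (M) says $f_1'\le\dots\le f_d'$. In particular, it holds whenever all prefixes use the same strictly convex $f$.

### 3.2 From Stationary Points to Eigenfunctions

The feature norms will be determined by the strictly convex function
$$J(x)=\sum_{k=1}^d w_k\,r_k(x_1,\dots,x_k)-\sum_{i=1}^d m_i\lambda_ix_i,\qquad x\in\mathbb R_+^d .$$

**Theorem 2** (Proof in Appendix B.2). *Consider a monotone convex spectral family with $\sup r_1'>\lambda_1$, and any positive weights.*

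1. *At every stationary point of $F$, the features are pairwise orthogonal, and each nonzero feature is an eigenfunction of $T$.*
2. *$J$ has a unique minimizer $x^*$, and the following are equivalent:*
   - *$\Phi$ is second-order stationary;*
   - *$\Phi$ is a global minimizer;*
   - *$\phi_i=\sqrt{x_i^*}\,e_i$ for all $i$, for some ordered eigensystem $(e_i)$.*
3. *The support of $x^*$ is an initial segment $\{1,\dots,p\}$, and*
$$\lambda_i=\frac1{m_i}\sum_{k\ge i}w_k\,\partial_ir_k(x_1^*,\dots,x_k^*)\qquad(i\le p).$$
*For a separable family, $p=d$ if and only if $\lambda_d>f_d'(0)$.*

Part 3 recovers the eigenvalues from the feature norms. It also shows that overly strong regularization can switch off only the last features.

*Proof Sketch.* Move the features in the direction
$$Z_j=\sum_{i\ne j}\operatorname{sign}(i-j)\,m_i\langle\phi_i,\phi_j\rangle\,\phi_i . \tag{1}$$
On the matrix $(\sqrt{m_im_j}\langle\phi_i,\phi_j\rangle)_{ij}$, this is the classical Toda flow. It preserves $\sum_kw_kK_k$, and hence the part of $F$ that involves $T$. We show that it strictly decreases the sum of the regularizers unless the features are orthogonal. At an orthogonal stationary point, plane rotations then expose negative curvature whenever the order is wrong.

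The theorem applies to shared parameterizations without assuming that the network can represent the eigenfunctions.

**Corollary 1** (Shared Backbone). *Under the assumptions of Theorem 2, let $\Phi=W^\top h_\theta$, where the coordinates of $h_\theta$ span a subspace $E\subseteq\mathcal H$ with $d\le\dim E<\infty$. If $W$ is second-order stationary for fixed $\theta$, then $\Phi$ is a scaled ordered eigensystem of the compression of $T$ to $E$.*

*Proof.* The map $W\mapsto\Phi$ is linear and onto $E^d$. Apply Theorem 2 on $E$. ∎

Thus every local minimum in $(\theta,W)$ returns the ordered Rayleigh–Ritz functions of its own backbone, up to scale.

**Corollary 2** (Gradient Descent; proof in Appendix B.3). *In Theorem 2, suppose that $\dim\mathcal H<\infty$ and $F$ is real analytic. Fix a bounded set of initial points. For every sufficiently small step size, gradient descent converges to a global minimizer from almost every point of this set.*

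### 3.3 Role of the Assumptions

We first compare (M) with the hypotheses of Theorem 1. Since $T$ is unknown when the objective is chosen, we ask that those hypotheses hold whenever the full objective $\mathcal L_d$ extracts the eigenspace. The next three propositions are proved in Appendix B.4.

**Proposition 1** (Nestedness Is a Special Case). *Suppose a convex spectral family satisfies the hypotheses of Theorem 1 for every symmetric $d\times d$ matrix $T$ with distinct eigenvalues for which $\mathcal L_d$ attains its minimum and is an eigenspace extractor. Then $r_k(x)=\sum_i r_1(x_i)+\mathrm{const}$ for every $k$. In particular, (M) holds.*

Theorem 2 also admits nonseparable regularizers and regularizers that change with $k$. In the separable case, its restriction on that change cannot be relaxed.

**Proposition 2** (Monotonicity Is Necessary). *Consider a separable convex spectral family with $f_k'(0)=0$ and $f_k'(t)\to\infty$ as $t\to\infty$. If (M) fails, there are positive weights and a positive definite matrix $T$ with distinct eigenvalues such that no local minimizer of $F$ has the form $(c_i\phi_i^*)_{i\le d}$.*

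Finally, the conclusion of Theorem 2 is false in the generality of Theorem 1.

**Proposition 3** (Nestedness Allows Spurious Minima). *Let $T$ be a positive definite $d\times d$ matrix with distinct eigenvalues. For $\kappa>0$, set*
$$\mathcal L_k=\tfrac14\|G_k\|_F^2-\tfrac12\sum_{i\le k}\langle\phi_i,T\phi_i\rangle+\tfrac\kappa2\sum_{i<j\le k}\langle\phi_i,\phi_j\rangle^2 .$$
*These objectives satisfy the hypotheses of Theorem 1. For suitable weights, $F$ has at least $2^d(d!-1)$ nonglobal local minima. For suitable $d$, $T$ and $\kappa$, it has one with equal weights.*

## 4 Variational Objectives

### 4.1 Low-rank Approximation

The choice $r_k(x)=\frac12\sum_ix_i^2$ gives one half of the spectral contrastive loss of HaoChen et al. (2021), with $x_i^*=(\lambda_i)_+$. For this loss we can meet the second desideratum. Normalize $\sum_kw_k=1$ and $\|T\|\le1$, and write $w=\min_kw_k$.

**Theorem 3** (Proof in Appendix C.1). *Let $r_k(x)=\frac12\sum_ix_i^2$ and $0<\delta\le\lambda:=\lambda_d$. Suppose that*
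$$\|\nabla F(\Phi)\|\le\varepsilon\le10^{-5}w^4\lambda^5\delta,\qquad \nabla^2F(\Phi)\succeq-\frac{w\delta}{32}I .$$
*Put $x_i=\|\phi_i\|^2$ and $\xi=40\varepsilon/(w\lambda^2)$.*

1. *Without any gap assumption, $x_i\ge\lambda_i-\delta/2$ for all $i$, and the functions $e_i=\phi_i/\|\phi_i\|$ satisfy*
$$\sum_{i\ne j}\langle e_i,e_j\rangle^2\le\xi^2,\qquad\sum_i\|Te_i-x_ie_i\|^2\le\xi^2 .$$
2. *If $\lambda_i-\lambda_{i+1}\ge\delta$ for all $i\le d$, then $|x_i-\lambda_i|\le\xi$ and*
$$\sum_i\min_\pm\|e_i\pm\phi_i^*\|^2\le 8\xi^2/\delta^2 .$$

**Remark 1** (Optimal Curvature Tolerance). Take equal weights and $\lambda_i-\lambda_{i+1}=\delta$ for some $i<d$, and swap features $i$ and $i+1$ of a minimizer. All prefixes except the $i$-th remain optimal. The $i$-th is stationary, and its Hessian, given by (8) below, is at least $-\delta I$. Hence part 2 fails if $w\delta/32$ is replaced by $w\delta$.

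**Remark 2** (Iteration Complexity). Here $\mathcal L_k\ge\frac14\|G_k-I\|_F^2-\frac k4$ and $d\le1/w$. So $F\ge-d/4$, and $\{F\le0\}$ lies in a ball on which the Hessian is $\mathrm{poly}(1/w)$-Lipschitz. Cubic regularization reaches an approximate second-order stationary point in a number of steps polynomial in the initial suboptimality, this Lipschitz constant and the inverse tolerances (Nesterov and Polyak, 2006). In any finite dimension, starting from $0$, it therefore meets the conditions of Theorem 3 in $\mathrm{poly}(1/w,1/\delta,1/\varepsilon)$ steps.

**Two Encoders.** For a compact $T:\mathcal H_1\to\mathcal H_2$, the low-rank approximation objective is, up to a factor of two,
$$\mathcal L_k(\Phi_k,\Psi_k)=\frac12\Big\|\sum_{i\le k}|\phi_i\rangle\langle\psi_i|\Big\|_{\rm HS}^2-\sum_{i\le k}\langle\phi_i,T\psi_i\rangle .$$
It is not covered by Definition 1, but the same conclusion holds.

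**Theorem 4** (Proof in Appendix C.2). *Let $s_1\ge\dots\ge s_d>0$ be the leading singular values of $T$. For any positive weights, the second-order stationary points of the jointly nested objective are exactly its global minimizers. They are the tuples with $|\phi_i\rangle\langle\psi_i|=s_i|p_i\rangle\langle q_i|$, where $(p_i)$ and $(q_i)$ are orthonormal, $Tq_i=s_ip_i$ and $T^*p_i=s_iq_i$.*

### 4.2 Rayleigh Quotient and Other Non-contrastive Objectives

Theorem 2 applies to the following regularizers, with $\alpha,c>0$ and $\beta>\lambda_1$.

| Regularizer | $f(t)$ | Squared norm $x_i^*$ |
|---|---|---|
| Whitening penalty | $t+\frac\alpha2(t-1)^2$ | $\big(1-\frac{1-\lambda_i}{\alpha}\big)_+$ |
| Log-determinant | $\beta t-\alpha\log(c+t)$ | $\big(\frac{\alpha}{\beta-\lambda_i}-c\big)_+$ |
| Matrix entropy | $\alpha(c+t)\log(c+t)$ | $\big(e^{\lambda_i/\alpha-1}-c\big)_+$ |

In the first row,
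$$4\mathcal L_k=\mathbb E\|\Phi_k(A)-\Phi_k(A^+)\|^2+\alpha\|G_k-I\|_F^2 .$$
This is the penalized Rayleigh quotient loss of Varıcı et al., with one coefficient for all entries of the Gram matrix. Any finite $\alpha>1-\lambda_d$ gives all $d$ eigenfunctions exactly.

**Objectives without Nested Minimizers.** Adding the soft normalization $\frac\kappa2(\sum_ix_i-1)^2$, with $\kappa>0$, to every $r_k$ preserves (M). For example, take the spectral contrastive loss with $\lambda_1=1$, $\lambda_d>0$ and small $\kappa$. A minimizer of $\mathcal L_1$ has $\|\phi_1\|^2=1$, while a minimizer of $\mathcal L_2$ has
$$\|G_2\|=1-\frac{\kappa\lambda_2}{1+2\kappa}<1 .$$
So the minimizers are not nested, and Theorem 1 does not apply. Theorem 2 does. It yields all $d$ eigenfunctions for small $\kappa$, because $x_i^*\le\lambda_i+\kappa$, whereas $x_d^*=0$ would require $\lambda_d\le\kappa\sum_ix_i^*$.

## 5 Conclusion and Future Work

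For monotone convex spectral objectives, first-order stationarity makes jointly nested features orthogonal eigenfunctions, and second-order stationarity selects the leading ones in order. Three questions remain open here. Our quantitative bounds cover only the quadratic regularizer. Per-sample normalization and the variance hinge of VICReg fall outside Definition 1. Finally, Corollary 1 does not say how well a trained backbone approximates the leading eigenspace.

---

# Appendix

## A Additional Discussion on Related Work

**Nesting.** Rippel et al. (2014) identified the global minimizers of nested dropout, and Ryu et al. (2024) did so for nested low-rank approximation of operators. Talukder et al. (2026) give such results for linear versions of Matryoshka representation learning (Kusupati et al., 2022). These results, like Theorem 1, concern global optima.

**Landscapes.** Baldi and Hornik (1989) analyzed linear autoencoders without nesting. Also without nesting, Zhu et al. (2017) proved robust strict saddle properties for low-rank factorization, and Ramos et al. (2026) treated nondegenerate local minima for conditional expectation operators.

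The closest work is that of Oftadeh et al. (2020). They characterized the critical points of the equally weighted nested squared error in finite dimensions and showed that its local minima are global. Theorem 4 should be read as an extension of their result to operators, arbitrary weights and repeated singular values. Our main additions are Theorem 2, which needs neither a quadratic loss nor a common minimizer, and the bounds of Theorem 3. Bao et al. (2020) proved complementary lower bounds on the condition number of nested dropout.

**Other Losses.** Ray et al. (2026) study divergences applied pointwise to the kernel, whose optimal factors need not be eigenfunctions. Our regularizers act on the spectrum instead.

**Techniques.** The use of the Toda flow for diagonalization goes back to Symes (1982) and Deift et al. (1983). The rotation behind (5) below is that of Brockett (1991). The expansion in two eigenbases in Lemma 1 follows the standard proof of Klein's trace inequality.

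## B Proofs for the Landscape of Joint Nesting

We use two standard facts. First, if $r$ is symmetric and $C^2$, then $G\mapsto r(\operatorname{spec}G)$ is $C^2$. Its gradient at $V\operatorname{diag}(x)V^\top$, with $V$ orthogonal, is $V\operatorname{diag}(\nabla r(x))V^\top$ (Lewis, 1996; Lewis and Sendov, 2001).

Second, if $r$ is also strictly convex, then
$$\operatorname{sign}\big(\partial_ar(x)-\partial_br(x)\big)=\operatorname{sign}(x_a-x_b). \tag{2}$$
For $x_a\ne x_b$, this is strict monotonicity of $\nabla r$ between $x$ and the vector with $x_a,x_b$ exchanged. For $x_a=x_b$, it is symmetry.

Write $K_k=\sum_{a\le k}x_a|p_a\rangle\langle p_a|$, with orthonormal $p_a$ and $x_1\ge\dots\ge x_k\ge0$. Define
$$\Gamma_k=\sum_{a\le k}\partial_ar_k(x)\,|p_a\rangle\langle p_a| .$$
By the gradient formula and the singular value decomposition of $\Phi_k$, the gradient of $\mathcal L_k$ with respect to $\phi_i$ is $(\Gamma_k-T)\phi_i$ for $i\le k$. Equivalently, along any curve,
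$$\dot{\mathcal L}_k=\tfrac12\operatorname{tr}[(\Gamma_k-T)\dot K_k].$$
All traces below are of finite-rank operators.

### B.1 A Trace Inequality

**Lemma 1.** *Assume (M). For $l<k$,*
$$\operatorname{tr}\big[(\Gamma_k-\Gamma_l)(K_k-K_l)K_l\big]\ge0,$$
*and equality implies $(K_k-K_l)K_l=0$.*

*Proof.* Let $(x_a,p_a)_{a\le k}$ and $(y_b,q_b)_{b\le l}$ be the sorted eigenpairs of $K_k$ and $K_l$ used above. Put $\gamma_a=\partial_ar_k(x)$ and $\gamma'_b=\partial_br_l(y)$. Since $K_k\succeq K_l$, we have $x_j\ge y_j$ for $j\le l$.

We first claim that $x_a>y_b$ implies $\gamma_a>\gamma_b'$. Let $c=\max(a,b)$, so that $x_a\ge x_c\ge y_b$. Form $x'$ from $x$ by moving entry $c$ to position $b$ and shifting entries $b,\dots,c-1$ one place to the right. Form $x''$ by lowering entry $b$ of $x'$ to $y_b$. Then $x''_j\ge y_j$ for all $j\le l$. Using (2), symmetry, convexity and (M), in that order,
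$$\gamma_a\ge\gamma_c=\partial_br_k(x')\ge\partial_br_k(x'')\ge\gamma'_b .$$
The first inequality is strict if $x_a>x_c$, and the second if $x_c>y_b$. One of these holds, which proves the claim.

If $y_b>0$, then $q_b$ lies in the range of $K_k$. Hence the trace equals $\sum_{b:\,y_b>0}y_bS_b$, where
$$S_b=\big\langle(\Gamma_k-\gamma'_b)q_b,\,(K_k-y_b)q_b\big\rangle=\sum_a\langle p_a,q_b\rangle^2(\gamma_a-\gamma'_b)(x_a-y_b).$$
Fix such a $b$. Let $\tau$ be the maximum of $\gamma'_b$ and all $\gamma_a$ with $x_a\le y_b$. By the claim and (2), $\gamma_a>\tau$ whenever $x_a>y_b$. Therefore every term on the right of
$$S_b=\sum_a\langle p_a,q_b\rangle^2(\gamma_a-\tau)(x_a-y_b)+(\tau-\gamma'_b)\langle q_b,(K_k-K_l)q_b\rangle$$
is nonnegative.

If $S_b=0$, then $\langle p_a,q_b\rangle=0$ whenever $x_a>y_b$. This gives $\langle q_b,K_kq_b\rangle\le y_b=\langle q_b,K_lq_b\rangle$. Since $K_k-K_l\succeq0$, it follows that $(K_k-K_l)q_b=0$. ∎

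### B.2 Proof of Theorem 2

**Step 1: Stationary points are orthogonal.** Put
$$C_{ij}=\langle\phi_i,\phi_j\rangle\big(|\phi_i\rangle\langle\phi_j|+|\phi_j\rangle\langle\phi_i|\big),$$
and, for $l<k$,
$$N_{lk}=\sum_{i\le l<j\le k}C_{ij}=K_l(K_k-K_l)+(K_k-K_l)K_l .$$
Differentiate $K_k$ in the direction (1). For $i<j$, the coefficient of $C_{ij}$ is $m_j$ if $i\le k<j$, is $m_j-m_i$ if $j\le k$, and is $0$ otherwise. Comparing coefficients gives
$$\dot K_k=\sum_{l>k}w_lN_{kl}-\sum_{l<k}w_lN_{lk}.$$
Substitute this into $\dot F=\frac12\sum_kw_k\operatorname{tr}[(\Gamma_k-T)\dot K_k]$. The terms with $T$ cancel, leaving
$$\dot F=-\sum_{l<k}w_lw_k\operatorname{tr}\big[(\Gamma_k-\Gamma_l)(K_k-K_l)K_l\big].$$
At a stationary point, Lemma 1 gives $|\phi_j\rangle\langle\phi_j|K_{j-1}=0$ for every $j$. So the features are pairwise orthogonal.

From now on, let $x_i=\|\phi_i\|^2$ and $\gamma_i^k=\partial_ir_k(x_1,\dots,x_k)$. Orthogonality gives $\Gamma_k\phi_i=\gamma_i^k\phi_i$. For $x_i>0$, stationarity then says that $e_i=\phi_i/\sqrt{x_i}$ satisfies
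$$Te_i=\theta_ie_i,\qquad\theta_i=\frac1{m_i}\sum_{k\ge i}w_k\gamma_i^k. \tag{3}$$
This proves part 1. By (M), $\gamma_i^k$ is nondecreasing in $k$.

**Step 2: Second-order stationary points are ordered.** Assume now that $\Phi$ is second-order stationary. Then $F$ has nonnegative second derivative along every smooth curve through $\Phi$.

For $i<j$, replace $(\phi_i,\phi_j)$ by
$$(\phi_i\cos t+\phi_j\sin t,\ \ \phi_j\cos t-\phi_i\sin t).$$
Only the losses with $i\le k<j$ change. Their Gram matrices stay diagonal, with $i$-th entry $x_i+(x_j-x_i)\sin^2t$. Reading $\theta_ax_a$ as $0$ when $x_a=0$, the second derivative is
$$\sum_{k=i}^{j-1}w_k\big[\gamma_i^k(x_j-x_i)-\theta_jx_j+\theta_ix_i\big]. \tag{4}$$
If $x_i,x_j>0$, we can instead rotate $e_i$ and $e_j$ in their plane, keeping all norms fixed. No Gram matrix changes, and the second derivative is
$$(m_ix_i-m_jx_j)(\theta_i-\theta_j). \tag{5}$$

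Suppose that $x_i=0<x_j$ with $i<j$. For $i\le k<j\le k'$, (M) and (2) give $\gamma_i^k\le\gamma_i^{k'}<\gamma_j^{k'}$. Averaging over $k'$ gives $\gamma_i^k<\theta_j$, which makes (4) negative. So the support of $x$ is an initial segment $\{1,\dots,p\}$.

Suppose next that $i<j\le p$ and $\theta_i<\theta_j$. If $x_i\ge x_j$, then (5) is negative. If $x_i<x_j$, we use that $\gamma_i^k$ is nondecreasing in $k$, so that
$$\sum_{k=i}^{j-1}w_k\gamma_i^k\le(m_i-m_j)\theta_i .$$
Then (4) is at most $(m_i-m_j)x_j(\theta_i-\theta_j)<0$. Both cases are impossible, so $\theta_1\ge\dots\ge\theta_p$.

**Step 3: The eigenvalues and norms are correct.** If $p\ge1$, rotate $e_p$ toward a unit vector $z\perp e_1,\dots,e_p$. The second derivative is $m_px_p(\theta_p-\langle z,Tz\rangle)$, so $\langle z,Tz\rangle\le\theta_p$. The min–max principle now gives $\theta_i=\lambda_i$ for $i\le p$.

Complete $e_1,\dots,e_p$ to an ordered eigensystem, which can be done within each eigenspace. For $i>p$, the curve $\phi_i=te_i$ has second derivative $\partial_iJ(x)$, so $\partial_iJ(x)\ge0$. For $i\le p$, equation (3) says $\partial_iJ(x)=0$. These are the optimality conditions for the strictly convex function $J$ on $\mathbb R_+^d$. Hence $x$ is its unique minimizer.

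**Step 4: Global optimality.** Symmetry and (M) give $\partial_ar_k(x)\ge r_1'(x_a)$. Therefore
$$r_k(x)\ge r_k(0)+\sum_a\big(r_1(x_a)-r_1(0)\big).$$
Since $r_1(t)-\lambda_1t\to\infty$, both $J$ and $F$ are coercive. In particular, $x^*$ exists. Every tuple $(\sqrt{x_i^*}e_i)_i$ built from an ordered eigensystem has value $J(x^*)/2$.

Given any encoder $\Phi'$, let $E$ be the span of its features and of $\phi_1^*,\dots,\phi_d^*$. The compression of $T$ to $E$ has the same $\lambda_1,\dots,\lambda_d$. As $E$ is finite-dimensional, $F$ attains its minimum on $E^d$. By Steps 1–3 applied on $E$, this minimum is $J(x^*)/2$. So $F(\Phi')\ge J(x^*)/2$. Since global minimizers are second-order stationary, part 2 follows.

The first two claims of part 3 were shown in Steps 2 and 3. In the separable case, $x_d^*$ minimizes $f_d(t)-\lambda_dt$ over $t\ge0$, which gives the last claim. ∎

### B.3 Proof of Corollary 2

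Choose a sublevel set $\Omega=\{F<c\}$ containing the initial points. It is open and bounded. For a small step size $h$, the gradient step is a local diffeomorphism on $\Omega$ and lowers $F$ by at least $\frac h2\|\nabla F\|^2$. So it maps $\Omega$ into itself.

Bounded gradient iterates of an analytic function with this descent property converge (Absil et al., 2005), and the limit is stationary. For a local diffeomorphism, the initial points converging to fixed points whose Jacobian has an eigenvalue of modulus above one form a null set (Lee et al., 2019). Hence almost every limit is second-order stationary, and Theorem 2 applies. ∎

### B.4 Proofs of Propositions 1–3

*Proof of Proposition 1.* Fix $x_1>\dots>x_d>0$. Set $\lambda_i=\partial_ir_d(x)$ and $T=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$. By (2), the $\lambda_i$ decrease strictly. If $y$ is the sorted spectrum of $G_d$, the trace inequality of von Neumann and Fan gives
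$$2\mathcal L_d\ge r_d(y)-\sum_i\lambda_iy_i .$$
The right side is uniquely minimized at $y=x$, and $(\sqrt{x_i}\phi_i^*)_i$ attains this bound. So all minimizers have rank $d$, and $\mathcal L_d$ is an eigenspace extractor.

By hypothesis, some tuple minimizes all the $\mathcal L_k$. It has the form $(c_i\phi_i^*)_i$ by Theorem 1, and minimality of $\mathcal L_d$ forces $c_i^2=x_i$. Stationarity of $\mathcal L_k$ gives
$$\partial_ir_k(x_1,\dots,x_k)=\lambda_i=\partial_ir_d(x)\qquad(i\le k).$$
Taking $k=i$ shows that $\partial_j\partial_ir_d(x)=0$ for $j>i$. By symmetry and continuity, all mixed partial derivatives of $r_d$ vanish on $\mathbb R_+^d$. Thus $r_d(x)=\sum_if(x_i)$ for some $f$. The displayed identity, symmetry and continuity then give $\partial_ir_k(x)=f'(x_i)$ for every $k$. ∎

*Proof of Proposition 2.* Choose $k$ and $s>0$ with $f_{k-1}'(s)>f_k'(s)$. Each function $g_i=m_i^{-1}\sum_{l\ge i}w_lf_l'$ is an increasing bijection of $\mathbb R_+$. Take $w_1=\dots=w_k=1$, and take the remaining weights small enough that $g_{k-1}(s)<f'_{k-1}(s)$. Set $\lambda_{k-1}=g_{k-1}(s)$ and $\lambda_k=g_k(u)$, with $u>0$ small. Complete these to a strictly decreasing positive spectrum.

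If $(c_i\phi_i^*)_i$ is a local minimizer, then $(c_i^2)_i$ locally minimizes the convex function $J$. So $c_{k-1}^2=s$ and $c_k^2=u$. Formula (4) holds at any tuple of orthogonal eigenfunctions, without (M). For the pair $(k-1,k)$ it equals
$$f'_{k-1}(s)(u-s)-\lambda_ku+\lambda_{k-1}s .$$
As $u\to0$, this tends to $s\big(g_{k-1}(s)-f'_{k-1}(s)\big)<0$, a contradiction. ∎

*Proof of Proposition 3.* The first two terms of $\mathcal L_k$ are minimized exactly when $K_k$ is the rank-$k$ truncation of $T$. The last is minimized exactly when the features are orthogonal. So the minimizers are the signed permutations of $(\sqrt{\lambda_i}\phi_i^*)_{i\le k}$, and both hypotheses of Theorem 1 hold.

Surround the $2^dd!$ minimizers of $\mathcal L_d$ by disjoint closed balls. Take $w_d=1$ and the other weights small. Then $F$ is smaller at each center than anywhere on the boundary of its ball, so each ball contains a local minimizer. Only the $2^d$ common minimizers of all the $\mathcal L_k$ are global.

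For equal weights, take $d=2$, $w_1=w_2=1$, $\kappa=3$ and $T=\operatorname{diag}(1,\frac14)$. Write $\phi_1=(a,\frac12+u)$ and $\phi_2=(1+v,b)$. Up to third-order terms,
$$F=\mathrm{const}+\tfrac12u^2+v^2+\tfrac54a^2+2ab+\tfrac78b^2 .$$
This quadratic form is positive definite because $\frac54\cdot\frac78>1$. So the wrongly ordered pair is a strict local minimum. ∎

## C Proofs for Low-rank Approximation

### C.1 Proof of Theorem 3

For part 1, we may compress $T$ to the span of all $\phi_i$, $T\phi_i$ and $\phi_i^*$. This preserves the hypotheses and the quantities to be bounded, so Steps 1–3 take place in finite dimensions.

Set $R_k=T-K_k$ and $D_j=\sum_{k\ge j}w_kR_k\phi_j=-\nabla_{\phi_j}F$. Define $\rho,S\ge0$ by
$$w\rho^2=\sum_kw_k\|R_k\Phi_k\|_{\rm HS}^2,\qquad S^2=\sum_j\|K_{j-1}\phi_j\|^2 .$$
Then $\sum_k\|R_k\Phi_k\|_{\rm HS}^2\le\rho^2$. Recall that $d\le1/w$.

**Step 1: The gradient controls the residuals.** For $k\ge i$, we have $R_k\phi_i=R_i\phi_i-\sum_{i<j\le k}\langle\phi_j,\phi_i\rangle\phi_j$. Hence
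$$\sum_{k\ge i}w_k\|R_k\phi_i\|^2=\langle D_i,R_i\phi_i\rangle-\sum_{j>i}\langle\phi_j,\phi_i\rangle\langle D_j,\phi_i\rangle .$$
Summing over $i$ gives
$$w\rho^2=\sum_j\langle D_j,R_j\phi_j-K_{j-1}\phi_j\rangle\le\varepsilon(\rho+S). \tag{6}$$

Let $b=\|K_d\|$. Then
$$S^2\le b\sum_{i<j}\langle\phi_i,\phi_j\rangle^2\le db^3/2 .$$
If $b>2$, then $\rho\ge\|R_d\Phi_d\|\ge(b-1)\sqrt b\ge b^{3/2}/2>1$. In that case $S\le\sqrt{2d}\,\rho$, and (6) gives $\rho\le(1+\sqrt{2d})\varepsilon/w<1$, a contradiction. So $b\le2$ and $S\le2\sqrt d$.

Now (6) rules out $\rho>1$ in the same way, and then yields $\rho^2\le3\sqrt d\,\varepsilon/w\le3\cdot10^{-5}w^2\lambda^6$. In particular, $\rho\le w\lambda^3/144$.

**Step 2: The Hessian controls the norms.** We prove that
$$\lambda_i-x_i\le\frac\delta4+\frac{36\rho}{w\lambda^2}. \tag{7}$$
Let $\mu$ be the largest eigenvalue of $R_{i-1}$, with unit eigenvector $z$. Since $K_{i-1}\succeq0$ has rank below $i$, we have $\lambda_i\le\mu\le1$. It suffices to bound $\Delta=\mu-x_i$, and we may assume that $\Delta>\rho\sqrt{2/\lambda}$. In particular, $x_i<\mu\le1$.

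Put $c_j=\langle\phi_j,z\rangle$ and $n_k=\sum_{j=i}^kc_j^2\le2$. For $k\ge i$, we have $R_kz=\mu z-\sum_{j=i}^kc_j\phi_j$. Taking the inner product with $R_kz$ gives
$$\mu\langle z,R_kz\rangle=\|R_kz\|^2+h_k,\qquad h_k=\sum_{j=i}^kc_j\langle R_k\phi_j,z\rangle,\qquad|h_k|\le\sqrt2\rho .$$
Also, $\langle R_i\phi_i,z\rangle=\Delta c_i$, so $c_i^2\le\lambda/2$. Therefore $\|R_iz\|\ge\mu-c_i^2\ge\mu/2$.

For any direction $Z$,
$$\nabla^2\mathcal L_k[Z,Z]=\tfrac12\|\dot K_k\|_{\rm HS}^2-\sum_{j\le k}\langle Z_j,R_kZ_j\rangle. \tag{8}$$
Take $Z_j=0$ for $j<i$, $Z_i=\mu z-c_i\phi_i$, and $Z_j=-c_j\phi_i$ for $j>i$. For $k\ge i$, this gives $\dot K_k=|R_kz\rangle\langle\phi_i|+|\phi_i\rangle\langle R_kz|$. Substituting into (8),
$$\begin{aligned}\nabla^2\mathcal L_k[Z,Z]&=-\Delta\|R_kz\|^2+\langle z,R_k\phi_i\rangle^2-\mu h_k+2\mu c_i\langle z,R_k\phi_i\rangle-n_k\langle\phi_i,R_k\phi_i\rangle\\&\le-\Delta\|R_kz\|^2+7\rho .\end{aligned}$$
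Keeping the negative term only for $k=i$, we get $\nabla^2F[Z,Z]\le-w\Delta\mu^2/4+7\rho$.

Since $n_d=\mu-\langle z,R_dz\rangle$, we also have
$$\|Z\|^2=\mu^2-2\mu c_i^2+x_in_d\le\mu^2+\mu n_d\le2\mu^2+\sqrt2\rho .$$
The Hessian assumption now gives $w\Delta\mu^2/4\le w\delta\mu^2/16+9\rho$. As $\mu\ge\lambda$, this implies (7).

**Step 3: A linear error bound.** Steps 1 and 2 give $x_j\ge\lambda/2$ for all $j$. Moreover,
$$x_j\sum_{i<j}\langle\phi_i,\phi_j\rangle^2=\|(R_{j-1}-R_j)\Phi_{j-1}\|_{\rm HS}^2\le2\|R_{j-1}\Phi_{j-1}\|_{\rm HS}^2+2\|R_j\Phi_j\|_{\rm HS}^2 .$$
Thus $\sum_{i<j}\langle\phi_i,\phi_j\rangle^2\le8\rho^2/\lambda$, and $S\le4\rho/\sqrt\lambda$. Inequality (6) improves to
$$\rho\le\frac{5\varepsilon}{w\sqrt\lambda},$$
and then (7) gives $x_i\ge\lambda_i-\delta/2$. Finally, $T\phi_j-x_j\phi_j=R_j\phi_j+K_{j-1}\phi_j$. Hence
$$\sum_{i\ne j}\langle e_i,e_j\rangle^2\le\frac{64\rho^2}{\lambda^3}\le\xi^2,\qquad\sum_j\|Te_j-x_je_j\|^2\le\frac2\lambda(\rho+S)^2\le\frac{50\rho^2}{\lambda^2}\le\xi^2 .$$
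This proves part 1.

**Step 4: Identification.** Return to the original space, and note that $\xi\le4\cdot10^{-4}\delta$. Each $x_i$ is within $\xi$ of the spectrum of $T$, and $x_i-\xi>\lambda_{i+1}$. So $|x_i-\lambda_{\pi(i)}|\le\xi$ for some $\pi(i)\le i$.

The rest of the spectrum is at distance at least $\delta/2$ from $x_i$. The component of $e_i$ orthogonal to $\phi^*_{\pi(i)}$ therefore has norm at most $2\|Te_i-x_ie_i\|/\delta$. It follows that
$$\sum_i\min_\pm\|e_i\pm\phi^*_{\pi(i)}\|^2\le8\xi^2/\delta^2<10^{-5}.$$
If $\pi(i)=\pi(j)$ with $i\ne j$, then $|\langle e_i,e_j\rangle|>1/2$, contrary to part 1. So $\pi$ is injective, and $\pi(i)\le i$ forces $\pi(i)=i$. ∎

### C.2 Proof of Theorem 4

Let $K_k=\sum_{i\le k}|\phi_i\rangle\langle\psi_i|$ and $R_k=T-K_k$. Stationarity means that, for every $j$,
$$\sum_{k\ge j}w_kR_k\psi_j=0,\qquad\sum_{k\ge j}w_kR_k^*\phi_j=0 .$$
Expanding as in Step 1 above,
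$$\sum_{k\ge i}w_k\|R_k\psi_i\|^2=\Big\langle\sum_{k\ge i}w_kR_k\psi_i,\,R_i\psi_i\Big\rangle-\sum_{j>i}\langle\psi_j,\psi_i\rangle\Big\langle\psi_i,\sum_{k\ge j}w_kR_k^*\phi_j\Big\rangle=0 .$$
Together with the same identity for $T^*$, this gives
$$R_k\psi_i=0,\qquad R_k^*\phi_i=0\qquad(i\le k). \tag{9}$$

Subtracting the cases $k=j-1$ and $k=j$ gives $\langle\psi_j,\psi_i\rangle\phi_j=0$ and $\langle\phi_j,\phi_i\rangle\psi_j=0$ for $i<j$. So the nonzero terms $|\phi_j\rangle\langle\psi_j|$ are mutually orthogonal on both sides. By (9), they satisfy $T\psi_j=\|\psi_j\|^2\phi_j$ and $T^*\phi_j=\|\phi_j\|^2\psi_j$. They are therefore terms of one singular value decomposition of $T$, with singular values $\sigma_j=\|\phi_j\|\|\psi_j\|$. For a vanishing term, $\sigma_j=0$.

Suppose that $i$ is the first index with $\sigma_i\ne s_i$. Then $\sigma_i<s_i$, and the decomposition has a term $s_i|p\rangle\langle q|$ that is not among the first $i$ learned terms. Let $j>i$ be its index if it is learned, and let $j=d+1$ otherwise. For $i\le k<j$, we have $R_kq=s_ip$ and $R_k^*p=s_iq$. By (9), $p\perp\phi_i$ and $q\perp\psi_i$.

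For $\alpha>0$, put $P=\alpha p$ and $Q=(s_i/\alpha)q$, and consider the curve
$$\phi_i(t)=\phi_i\cos t+P\sin t,\qquad\psi_i(t)=\psi_i\cos t+Q\sin t .$$
If $j\le d$, write $\phi_j=\beta P$ and $\psi_j=Q/\beta$, and also set
$$\phi_j(t)=\beta(P\cos t-\phi_i\sin t),\qquad\psi_j(t)=\beta^{-1}(Q\cos t-\psi_i\sin t).$$
Then $K_k$ is constant unless $i\le k<j$. By (9), the second derivative of $F$ along the curve is
$$(m_i-m_j)\big(\alpha^2\|\psi_i\|^2+s_i^2\alpha^{-2}\|\phi_i\|^2-2s_i^2\big).$$
Its infimum over $\alpha$ is $2(m_i-m_j)s_i(\sigma_i-s_i)<0$, including when $\phi_i$ or $\psi_i$ vanishes. So every second-order stationary point has $\sigma_i=s_i$ for all $i$, and has the stated form.

Conversely, von Neumann's trace inequality gives $\mathcal L_k\ge-\frac12\sum_{i\le k}s_i^2$. Tuples of the stated form attain all these bounds, so they are global minimizers. ∎
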